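# Exact Aggregation in Flooding Time over Directed Graphs: Near-Optimal Decentralized Learning on Every Sporadic Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning over unreliable links is limited by the time information needs to cross the network. We show that this is essentially the only communication limit, even when a message carries a single model-sized vector. We consider $m$ clients on any strongly connected directed graph whose links succeed independently, each with its own known probability and without acknowledgments. Let $\tau$ be the largest expected flooding time between two clients. We propose `Flood-Sum`, which computes the exact sum of the clients' vectors in $O(\tau\log^2 m)$ expected rounds. Each message holds one vector and a header whose size is independent of the dimension. No protocol can give every client the sum in fewer than $\tau$ expected rounds, while the guarantees of spanning trees, push-sum and accelerated gossip can all be polynomially worse. As a consequence, we determine the minimax round complexity of strongly convex and of stochastic non-convex optimization on every such network, for zero-respecting algorithms and up to a factor $O(\log^2 m)$.

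## 1. Introduction

In decentralized learning, clients minimize the average of their local losses by exchanging messages with their neighbors. Their links are often sporadic: a transmission succeeds only with some probability, which depends on the link and on its direction. Since models are large, a client must combine the vectors it receives instead of relaying all of them.

Two lines of work address this problem. The first sums gradients along a fixed tree, which is optimal when transmission times are deterministic (Scaman et al., 2017; Tyurin & Richtárik, 2024). A tree, however, commits to its links in advance. If many unreliable links run in parallel, one of them succeeds almost immediately while the chosen one does not. The second line uses gossip, which exploits whichever links happen to work (Kempe et al., 2003; Boyd et al., 2006; Even et al., 2021a). Its speed is governed by a spectral gap, which can be tiny even when information spreads in a constant number of rounds.

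Flooding a single vector suffers from neither drawback. It does not readily compute a sum, because floods from different clients compete for the same links, and overlapping partial sums cannot be added without counting some clients twice. To our knowledge, the following question has remained open:

> *Can clients that send one vector per message aggregate exactly, and hence learn, as fast as information floods, on every directed graph and for all link probabilities?*

**Contributions.**

- We answer this question positively, up to a factor $O(\log^2m)$. Our protocol `Flood-Sum` needs no acknowledgments and uses polynomial local computation.
- We derive nearly matching upper and lower bounds for strongly convex and stochastic non-convex optimization, with client-specific computation probabilities. The bounds hold separately for each network. The lower bounds allow messages of unlimited size.
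- We give a local rule that decides which of several colliding floods may continue. Its analysis shows that $O(\log m)$ repetitions remove the selection bias in a client's partial view of the network.
- We exhibit a network on which aggregation takes $O(\log^2m)$ rounds, whereas trees and push-sum need $\Omega(m)$ and the guarantee of accelerated gossip is $\Omega(\sqrt m)$.

Appendix A collects the notation.

## 2. Related Work

Table 1 compares the available ways of aggregating with one vector per message.

**Table 1.** Aggregation over sporadic links. The last column refers to the network of Section 5.

| Approach | One-way links | Cost of accuracy $\varepsilon$ | Governing quantity | Rounds in the example |
|---|---|---|---|---|
| Push-sum | ✓ | $\log(1/\varepsilon)$ | mixing | $\Omega(m)$ |
| Accelerated gossip | | $\log(1/\varepsilon)$ | spectral gap, resistance | guarantee is $\Omega(\sqrt m)$ |
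| Fixed tree | ✓ | exact | distances with lengths $1/\hat p_{ij}$ | $\Omega(m)$ |
| Relaying all vectors | ✓ | exact | cut capacities | $\Omega(m)$ |
| Propagating minima | ✓ | $\varepsilon^{-2}$ | flooding time | $\tilde O(\varepsilon^{-2})$ |
| **`Flood-Sum`** | ✓ | **exact** | **flooding time** | $O(\log^2m)$ |

**Optimal Methods with Deterministic Links.** Scaman et al. (2017) showed that accelerated gradient descent over a spanning tree is optimal in terms of the diameter and the global condition number. Even et al. (2021b) stated the corresponding lower bound for heterogeneous delays. Tyurin & Richtárik (2023; 2024) obtained optimal or nearly optimal time complexities for stochastic non-convex problems. Our optimization layer and lower bounds adapt these works. The new ingredient is the aggregation protocol, since with random links no fixed tree need achieve the flooding time.

**Gossip over Unreliable Links.** Randomized pairwise gossip can be accelerated on undirected graphs (Even et al., 2021a; Nabli & Oyallon, 2023), and ADMM tolerates packet losses (Bastianello et al., 2021). Directed graphs are usually handled by push-sum or push-pull (Kempe et al., 2003; Pu et al., 2021), although push-pull can lose its linear speedup when the graph varies (Wang et al., 2026). We use the model of independent Bernoulli links and computations on a digraph from Zehtabi et al. (2026). None of these works matches the flooding time on every network.

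**Aggregation by Information Spreading.** The closest result is that of Mosk-Aoyama & Shah (2008), who estimate sums of positive numbers by flooding minima of exponential variables. Relative error $\varepsilon$ costs a factor $\varepsilon^{-2}$ over the spreading time. Their messages are short, whereas we use longer headers and obtain the exact sum. Network coding can deliver every input to every client (Haeupler, 2011), but it must then move all of them across each cut.

**Techniques.** Our forwarding rule is a randomized, weighted form of the cancellation in majority-vote algorithms (Boyer & Moore, 1991; Misra & Gries, 1982). Viewing a random graph as a union of independent copies is the classical sprinkling method. Our entropy lemma uses the fact that conditioning on a decreasing event lowers each conditional success probability, which sharpens Pinsker's inequality. Kozma & Samotij (2023) exploit this fact for lower tails.

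## 3. Methodology

### 3.1 Problem Formulation

Clients $\mathcal M=\{1,\dots,m\}$, with $m\ge2$, are connected by a directed graph $\mathcal G=(\mathcal M,\mathcal E)$. We call client $1$ the *root*. Client $i$ has a differentiable loss $F_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize
$$F(x)=\frac1m\sum_{i=1}^mF_i(x).$$

Each round has two parts. First, clients transmit, and link $(i,j)\in\mathcal E$ delivers the message from $i$ to $j$ with probability $\hat p_{ij}$. The sender does not learn the outcome. Second, with probability $p_i$, client $i$ may evaluate one gradient or stochastic gradient. A message holds at most one vector of $\mathbb R^d$ and a header whose length does not depend on $d$.

The *flooding time* $\tau_{ij}$ is the least $k$ for which there are clients $i=i_0,\dots,i_k=j$ such that, for each $s$, either $i_s=i_{s-1}$ or the link $(i_{s-1},i_s)$ delivers in round $s$. Our network parameter is
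$$\tau=\max_{i\ne j}\mathbb E[\tau_{ij}]\ \ge 1 .$$
The protocol takes $\tau$ as an input. Any upper bound can be used instead, and then replaces $\tau$ in the guarantees.

### 3.2 Space-Time Representation

The protocol runs at most $P$ *phases*. A phase has $T$ *stages*, each made of $r$ blocks of $b$ rounds, followed by $R$ rounds of bookkeeping. With $N$ denoting a sample size, we set
$$
\begin{aligned}
&b=\lceil 2\tau/m\rceil, && T=\min\{\lceil2\tau\rceil,2m\}, && r=1+\lceil256\ln(32mT)\rceil,\\
&N=(8mT)^2, && P=\lceil16\ln(8m)\rceil, && R=\lceil2\tau\rceil\,\lceil\log_2(8m^2P)\rceil .
\end{aligned}\tag{1}
$$

We represent a phase by a layered graph with vertices $z=(i,t)$, where $0\le t\le T$. Stage $t$ contains an arc $(i,t-1)\to(j,t)$ for every link $(i,j)$. Such an arc $e$ is

- *open*, written $\omega_e=1$, if the link delivers at least once during the stage;
- *marked*, written $\xi_e=1$, if the link delivers at least once during the first block of the stage.

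Thus $e$ is marked with probability $q_e=1-(1-\hat p_{ij})^b$, and every marked arc is open. We also include *waiting arcs* $(i,t-1)\to(i,t)$, which are always open and marked and have $q_e=1$. **Clients record $\omega$ and never use the true value of $\xi$.**

The *ancestor set* $A_z$ consists of $z$ and all vertices with an open path to $z$. The *guide* $\gamma_a$ of client $a$ is the lexicographically first path of marked arcs from $(a,0)$ to $(1,T)$, if one exists.

### 3.3 The Flood-Sum Protocol

At the start of a phase, the root holds an accumulator. Each client $a$ in a commonly known set $S\subseteq\mathcal M\setminus\{1\}$ holds a vector, which we call *token* $a$. The accumulator and the tokens add up to the desired sum. Initially $S=\mathcal M\setminus\{1\}$, and these vectors are the inputs.

Each vertex $z$ makes a *choice* $h(z)\in S\cup\{\emptyset\}$. In layer $0$ we set $h(a,0)=a$ for $a\in S$, and $h(i,0)=\emptyset$ otherwise. The *record* of $z$ consists of $h(z)$ and the values of $\omega$ on the arcs entering $z$.

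**Step 1: Forwarding.** Throughout stage $t$, client $i$ sends the token $h(i,t-1)$, if any, on all its outgoing links. The header contains the records of $A_{(i,t-1)}$. Clients store every token they receive until the phase ends. The tokens *heard* at a vertex $z$ are
$$H(z)=\{h(z'):\ z'\to z\text{ is an open arc}\}\setminus\{\emptyset\}.$$
After stage $t$, client $i$ knows the *view* $\mathcal V_z$ of $z=(i,t)$. The view consists of $A_z$, the values of $\omega$ on all arcs whose head lies in $A_z$, and the choices on $A_z\setminus\{z\}$.

**Step 2: Cancellation.** Let $C_a(z)$ be the event that $\gamma_a$ exists, passes through $z$, and has $h(z')=a$ at all its vertices $z'$ before $z$. Define
$$w_a(z)=\mathbb P\big(C_a(z)\mid\mathcal V_z\big).\tag{2}$$
The client estimates $w_a(z)$ by the frequency $\hat w_a$ of this event among $N$ independent samples of $\xi$ from its conditional law given $\mathcal V_z$ (Appendix A.2).

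Let $a^*$ be a token with the largest estimate. Let $\theta$ be the second largest estimate, counted with multiplicity, with $\theta=0$ if $|S|=1$. The client chooses
$$h(z)=\begin{cases}a^*&\text{with probability }1-\theta/\hat w_{a^*},\\ \emptyset&\text{otherwise.}\end{cases}\tag{3}$$
If all estimates are zero, or if the client is the root, it chooses $\emptyset$.

**Step 3: Merging.** After stage $T$, clients flood all records for $R$ rounds, without vectors. A client that is still missing a record stays silent for the rest of the execution.

Every other client scans the vertices of layers $1,\dots,T$, layer by layer and in a common order. All tokens start *live*. Suppose that $z=(i,t)$ is being scanned. If $i$ is the root, or if $H(z)$ contains at least two live tokens, then all live tokens in $H(z)$ are *retired* and assigned to $i$. A token that is never retired is assigned to its original holder.

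The root adds its assigned tokens to the accumulator. Every other client with an assigned token adds them into one new token. These clients form the next set $S'$. If $S'$ is empty, the root outputs the accumulator.

**Insights for Cancellation.** The weight $w_a(z)$ measures how much token $a$ relies on its copy at $z$. A token with many alternative copies typically has little weight on each, so it gives way to a token with few. Rule (3) discards weight $\min\{\hat w_a,\theta\}$ from token $a$ in expectation, so no token accounts for more than half of the discarded weight. At most one token heard at $z$ remains live. Hence at least half of the discarded weight belongs to tokens that are merged anyway. Copies are never counted twice, because additions are postponed until Step 3.

## 4. Convergence Analysis

We state the assumptions in Section 4.1, the definitions in Section 4.2, two propositions in Section 4.3 and the main theorem in Section 4.4. The supporting lemmas are in Appendices B and C.

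### 4.1 Assumptions and Immediate Implications

**Assumption 4.1 (Sporadic Network).** The graph $\mathcal G$ is strongly connected. Delivery and computation indicators are independent across links, clients and rounds. Their probabilities $\hat p_{ij},p_i\in(0,1]$ are known to the clients.

Markov's inequality gives $\mathbb P(\tau_{ij}\le2\tau)\ge1/2$. Since disjoint time windows are independent,
$$\mathbb P\big(\tau_{ij}>s\lceil2\tau\rceil\big)\le2^{-s}\qquad(s=1,2,\dots).\tag{4}$$
We also have $bT\le8\tau$. Indeed, if $2\tau\le m$, then $b=1$ and $T\le3\tau$. Otherwise $b\le4\tau/m$ and $T\le2m$.

**Assumption 4.2 (Losses).** One of the following holds.

- **(SC)** Each $F_i$ is convex, $F$ is $L$-smooth and $\mu$-strongly convex with minimizer $x^\star$, and gradients are exact. A point is *accurate* if $\|x-x^\star\|^2\le\varepsilon\|x^\star\|^2$. We take $\kappa=L/\mu\ge16$ and $\varepsilon\le1/\kappa$.
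- **(NC)** $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$. Stochastic gradients use fresh independent randomness, are unbiased, and have variance at most $\sigma^2$. A point is *accurate* if $\|\nabla F(x)\|\le\varepsilon$. We take $\varepsilon^2\le L\Delta/3648$.

The constants refer to the global loss, and data heterogeneity is unrestricted. The dimension is arbitrary. As in Scaman et al. (2017), the lower bound for (SC) is set in $\ell^2$.

### 4.2 Definitions

**Definition 4.3 (Zero-Respecting Algorithm).** An algorithm is zero-respecting if a client's vectors can be nonzero only in coordinates where some gradient it has computed, or some vector it has received, is nonzero.

This class contains all methods that start at $0$ and form linear combinations of gradients, including ours.

**Definition 4.4 (Round Complexity).** Let $K$ be the first round at the end of which some client holds an accurate point. Write $p_{\min}=\min_ip_i$, and define
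$$
(I,\nu)=\begin{cases}\big(\sqrt\kappa\,\ln(1/\varepsilon),\ 0\big)&\text{under (SC)},\\[2pt] \Big(\dfrac{L\Delta}{\varepsilon^2},\ \dfrac{\sigma^2}{m^2\varepsilon^2}\displaystyle\sum_{i=1}^m\dfrac1{p_i}\Big)&\text{under (NC)}.\end{cases}
$$
Here $I$ is the centralized iteration complexity, and $\nu$ is the time needed to average out the noise in one iteration.

### 4.3 Propositions

The first proposition shows that each phase removes a constant fraction of the tokens.

**Proposition 4.5 (Token Contraction).** Let Assumption 4.1 hold. For every $S\subseteq\mathcal M\setminus\{1\}$, the set $S'$ defined by the scan in Step 3 satisfies $\mathbb E|S'|\le\frac{15}{16}|S|$.

*Proof.* See Appendix F.1.

The contraction factor is the same on all networks. The topology and the link probabilities affect only the length of a phase. We next bound what any algorithm can achieve.

**Proposition 4.6 (Lower Bound on Every Network).** Fix any network satisfying Assumption 4.1, and the parameters of either case of Assumption 4.2. There is an instance on which every zero-respecting algorithm, even with unlimited messages, has
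$$\mathbb E[K]\ge c\,I\Big(\tau+\frac1{p_{\min}}+\nu\Big),$$
where $c>0$ is a universal constant.

*Proof.* See Appendix F.2.

### 4.4 Main Theorem

**Theorem 4.7 (Exact Aggregation in Flooding Time).** Let Assumption 4.1 hold.

1. One execution of `Flood-Sum` lasts $O(\tau\log^2m)$ rounds.
2. The root produces an output with probability at least $3/4$, and any output equals the exact sum of the inputs.
3. Each message holds at most one vector and $O\big(\min\{\tau,m\}(|\mathcal E|+m\log m)\big)$ header bits. The headers do not depend on the inputs.
4. Apart from copying and adding vectors, each client performs $\mathrm{poly}(m)$ operations per round.

*Proof.* See Appendix G.1.

Repeating the protocol until it succeeds, and flooding the output, gives every client the sum in $O(\tau\log^2m)$ expected rounds. Any protocol for this task needs $\tau$ expected rounds, because each client's answer depends on every input.

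One logarithmic factor is unavoidable in general. Consider a star whose outward links are reliable and whose inward links have probability $1/2$. Then $\tau\le3$, but hearing from all leaves takes $\Omega(\log m)$ expected rounds.

**Corollary 4.8 (Near-Optimal Decentralized Learning).** Under Assumptions 4.1 and 4.2, a zero-respecting algorithm with the messages of Theorem 4.7 achieves
$$\mathbb E[K]=O\Big(I\Big(\tau\log^2m+\frac{\log m}{p_{\min}}+\nu\Big)\Big).$$

*Proof.* See Appendix G.2.

This matches Proposition 4.6 up to $O(\log^2m)$ on every network, and the noise term matches up to a constant. When $p_i=1$ for all clients, the noise term is $L\Delta\sigma^2/(m\varepsilon^4)$, which is full linear speedup. When all links are reliable, $\tau$ is the diameter of $\mathcal G$.

## 5. A Separating Example

Take two stars with $\ell$ leaves each, so that $m=2\ell+2$. Links within each star are reliable in both directions. Match the leaves of one star to those of the other, using links of probability $1/\ell$ in each direction.

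A flood covers its own star in two rounds. It then crosses with probability at least $1-1/e$ per round, and covers the other star in two more rounds. Hence $\tau<6$, and `Flood-Sum` takes $O(\log^2m)$ rounds. The other approaches behave as follows.

- **Fixed trees.** Every spanning tree contains a crossing link, whose expected waiting time is $\ell$.
- **Push-sum.** Under any nonnegative column-stochastic mixing, mass located at a client can cross in a given round with probability at most $1/\ell$. After $k$ rounds, the expected fraction of any client's initial mass that has crossed is at most $k/\ell$.
- **Accelerated gossip.** The rate of Even et al. (2021a) is $\sqrt{\lambda_2/(2R_{\max})}$. Here $\lambda_2$ is the spectral gap of the Laplacian weighted by the link rates, and $R_{\max}$ is the largest effective resistance of an edge. The cut between the stars gives $\lambda_2\le4/m$. A leaf has weighted degree at most $2$, so $R_{\max}\ge1/2$. The guaranteed rate is therefore at most $2/\sqrt m$.
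- **Relaying all vectors.** In each direction, $m/2$ vectors must cross, while one message crosses per round on average.

## 6. Conclusion

Flooding time determines the cost of exact aggregation, and of decentralized optimization, on every directed network with independent Bernoulli links, up to a factor $O(\log^2m)$.

The result concerns round complexity for high-dimensional models. Headers can have $O(m^3)$ bits, a client may store $O(m)$ vectors, and the constants are not optimized. The protocol also needs synchronous rounds and known link probabilities. It remains open whether short headers suffice, whether the second logarithm is necessary, and whether the result extends to correlated links.

## A. Supplementary Technical Details

### A.1 Notation

Until the end of Appendix F.1, we fix one phase with a nonempty token set $S$, in which all clients take part.

Write $\omega_e=\max\{\xi_e,\zeta_e\}$, where $\zeta_e$ indicates a delivery in blocks $2,\dots,r$. Thus $\mathbb P(\zeta_e=0)=(1-q_e)^{r-1}$. Let $U_z$ be the private random seed used for the samples and the coin at $z$. All the variables $\xi_e,\zeta_e,U_z$ are independent.

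For a token $a$ and a vertex $z$ in layer $t\ge1$, we use the following notation.

- $Q_a^t$ is the event that $a$ has been retired when the scan finishes layer $t$.
- $\rho_a(z)=\mathbb P(Q_a^t\mid\mathcal V_z)$.
- $Z_a$ is the first vertex of $\gamma_a$ whose choice is not $a$.

Since the root always chooses $\emptyset$, the vertex $Z_a$ is defined whenever $\gamma_a$ exists. It is one of the $mT$ vertices in layers $1,\dots,T$, and
$$\{Z_a=z\}=C_a(z)\cap\{h(z)\ne a\}.\tag{5}$$

We write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(s\|q)$ for its value between Bernoulli laws. An event determined by binary variables is *decreasing* if it is preserved when ones are changed to zeros.

### A.2 Computing the Weights

Lemma B.2 gives the conditional law of $\xi$ as an explicit product measure. For each sample, one backward pass finds the vertices with a marked path to $(1,T)$. Each guide is then obtained by repeatedly taking the marked arc to the smallest such successor. This costs $O(T|\mathcal E|)$ operations for all tokens together.

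In a sample, every marked arc with head in $A_z$ is open. A sampled guide through $z$ therefore lies in $A_z$ up to $z$, so the client knows the choices along it and can evaluate $C_a(z)$. For the same reason,
$$\hat w_a>0\quad\Longrightarrow\quad a\in H(z).\tag{6}$$
In particular, a client only chooses tokens that it holds.

## B. Intermediary Lemmas

**Lemma B.1 (Existence of Guides).** For every $a\in S$, the guide $\gamma_a$ exists with probability at least $1/2$.

The next lemma says that a view carries no information about the rest of the network.

**Lemma B.2 (Conditioning on a View).** Conditionally on $\mathcal V_z$, the pairs $(\xi_e,\zeta_e)$, the seed $U_z$ and the seeds outside $A_z$ are mutually independent. These seeds, and the pairs on arcs whose head is outside $A_z$, keep their original laws. On an arc whose head lies in $A_z$, the variable $\xi_e$ is Bernoulli with parameter $\omega_eq_e/(1-(1-q_e)^r)$.

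The last intermediary lemma shows that learning that marked arcs are absent reveals little about the open arcs.

**Lemma B.3 (Dilution).** Let $O$ be a fixed set of arcs. Let $D$ be a decreasing event determined by $\xi_O$, with probability $\pi>0$. For every event $Q$ determined by $\omega_O$ and by randomness independent of $(\xi_O,\zeta_O)$,
$$|\mathbb P(Q\mid D)-\mathbb P(Q)|\le\sqrt{\frac{\ln(1/\pi)}{r-1}} .$$

## C. Main Lemmas

The first main lemma says that, judged from the local view, about half of the tokens whose guides are cut at $z$ have been retired.

**Lemma C.1 (Cancellation).** For every vertex $z$ in a layer $t\ge1$,
$$\sum_{a\in S}\mathbb E\big[\mathbf 1\{Z_a=z\}\rho_a(z)\big]\ \ge\ \frac12\sum_{a\in S}\mathbb P(Z_a=z)-\frac{|S|}{32mT}.$$

This does not yet give progress. The event $Z_a=z$ also says that competing paths are not marked, and this could make retirement much less likely than the view suggests. The second main lemma bounds this bias.

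**Lemma C.2 (Selection Bias).** For every $a\in S$ and every vertex $z$ in a layer $t\ge1$,
$$\mathbb P(Z_a=z,\ Q_a^t)\ \ge\ \mathbb E\big[\mathbf 1\{Z_a=z\}\rho_a(z)\big]-\frac{\mathbb P(Z_a=z)}{16}-\frac1{32mT}.$$

## D. Proofs of Intermediary Lemmas

### D.1 Proof of Lemma B.1

In a flood from $a$, the trials on a link are irrelevant until its tail is reached. We may therefore give each link its own sequence of trials, started at that moment. It follows that $\tau_{a1}$ has the law of the shortest-path distance from $a$ to $1$, where the link lengths $g_{ij}\ge1$ are independent geometric variables with parameters $\hat p_{ij}$.

The same representation applies to flooding along marked arcs, with time counted in stages. The lengths are then geometric with parameters $1-(1-\hat p_{ij})^b$, which is the law of $\lceil g_{ij}/b\rceil$.

With probability at least $1/2$, some simple path from $a$ to $1$ has $\sum g_{ij}\le2\tau$. Along this path,
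$$\sum\lceil g_{ij}/b\rceil\le\min\{2\tau,\ 2\tau/b+m\}\le T .$$
Waiting arcs extend a marked path that reaches the root to layer $T$. ∎

### D.2 Proof of Lemma B.2

Fix a possible value of the view, with ancestor set $A$. We have $A_z=A$ exactly when every vertex of $A$ has an open path to $z$ inside $A$, and no arc from outside $A$ into $A$ is open. This condition involves only the values of $\omega$ on arcs with head in $A$.

The ancestors of any vertex in $A$ also lie in $A$. By induction on the layers, the choices on $A\setminus\{z\}$ are functions of the same values of $\omega$ and of the seeds on $A\setminus\{z\}$.

Conditioning on this view thus fixes $\omega_e$ on the arcs with head in $A$, and restricts the seeds on $A\setminus\{z\}$ to a fixed set. It imposes nothing else. The claim follows from independence and Bayes' rule. ∎

### D.3 Proof of Lemma B.3

Discard the arcs with $q_e=1$, which are deterministic, and order the remaining ones. Let
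$$s_e=\mathbb P(\xi_e=1\mid D,\xi_{<e}).$$
Since $D$ is decreasing, $\mathbb P(D\mid\xi_{<e},\xi_e=1)\le\mathbb P(D\mid\xi_{<e},\xi_e=0)$. Bayes' rule then gives $s_e\le q_e$.

The function $s\mapsto\mathrm{kl}(s\|q)$ and its derivative vanish at $q$. Its second derivative is $1/(s(1-s))$, which is at least $1/q$ on $(0,q]$. The chain rule for relative entropy therefore yields
$$\ln\frac1\pi=\sum_e\mathbb E\big[\mathrm{kl}(s_e\|q_e)\mid D\big]\ \ge\ \sum_e\mathbb E\Big[\frac{(q_e-s_e)^2}{2q_e}\,\Big|\,D\Big].\tag{7}$$

Fix $e$, and abbreviate $q=q_e$ and $s=s_e$. Given $D$, $\xi_{<e}$ and $\zeta_{<e}$, the probability of $\omega_e=0$ is $(1-s)(1-q)^{r-1}$. Its unconditional probability is $(1-q)^r$. The relative entropy between these two Bernoulli laws is at most their $\chi^2$ divergence, which equals
$$\frac{(q-s)^2(1-q)^{r-2}}{1-(1-q)^r}\ \le\ \frac{(q-s)^2}{(r-1)q}.\tag{8}$$
Here we used $1-(1-q)^r=q\sum_{j=0}^{r-1}(1-q)^j\ge q(r-1)(1-q)^{r-2}$.

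Since $\omega_{<e}$ is a function of $(\xi_{<e},\zeta_{<e})$, the law of $\omega_e$ given $D$ and $\omega_{<e}$ is a mixture of the conditional laws just considered. The chain rule and convexity of relative entropy, together with (7) and (8), give
$$\mathrm{KL}\big(\mathrm{Law}(\omega_O\mid D)\,\big\|\,\mathrm{Law}(\omega_O)\big)\le\frac{2\ln(1/\pi)}{r-1}.$$
Adjoining independent randomness leaves this divergence unchanged. Pinsker's inequality completes the proof. ∎

## E. Proofs of Main Lemmas

### E.1 Proof of Lemma C.1

We omit the argument $z$ from $w_a$ and $\rho_a$. Let $\delta_a$ be the probability that $h(z)\ne a$, given the view and the samples drawn at $z$. We first show that
$$\sum_{a\in S}\hat w_a\delta_a\Big(\rho_a-\frac12\Big)\ge0.\tag{9}$$
By (6), only tokens in $H(z)$ contribute. The set $H(z)$ is determined by the view.

If $z$ belongs to the root, the scan retires every live token in $H(z)$. Hence $\rho_a=1$ on $H(z)$, and (9) holds.

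Otherwise, at most one token in $H(z)$ is live once $z$ has been scanned. Therefore $\sum_{a\in H(z)}(1-\rho_a)\le1$. Rule (3) gives $\hat w_a\delta_a=\min\{\hat w_a,\theta\}$. These numbers are each at most $\theta$, and their sum is at least $2\theta$. The left side of (9) thus equals
$$\frac12\sum_a\hat w_a\delta_a-\sum_a\hat w_a\delta_a(1-\rho_a)\ \ge\ \theta-\theta=0 .$$

Given the view, $C_a(z)$ is determined by $\xi$, so it is independent of $U_z$ by Lemma B.2. Using (2) and (5),
$$\mathbb E\Big[\mathbf 1\{Z_a=z\}\Big(\rho_a-\frac12\Big)\Big]=\mathbb E\Big[w_a\delta_a\Big(\rho_a-\frac12\Big)\Big].$$
We have $\mathbb E|\hat w_a-w_a|\le1/(2\sqrt N)$ and $|\delta_a(\rho_a-\frac12)|\le\frac12$. Replacing $w_a$ by $\hat w_a$ therefore changes the right side by at most $1/(4\sqrt N)=1/(32mT)$. Summing over $a$ and applying (9) proves the lemma. ∎

### E.2 Proof of Lemma C.2

Let $O$ be the set of arcs in stages $1,\dots,t$ whose head is outside $A_z$. We condition on
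$$\mathcal H=\big(\mathcal V_z,\ h(z),\ (\xi_e)_{e\notin O}\big).$$
This fixes $O$. By Lemma B.2, the variables $\xi_O$ and $\zeta_O$ and the seeds outside $A_z$ keep their original joint law.

*The retirement event.* The event $Q_a^t$ depends only on $\omega$ in stages up to $t$ and on the choices in layers below $t$. The view supplies these data on $A_z$. The remaining choices are determined, layer by layer, by the view, by $\omega_O$ and by the seeds outside $A_z$. Thus, given $\mathcal V_z$, the event $Q_a^t$ is determined by $\omega_O$ and these seeds. In particular,
$$\mathbb P(Q_a^t\mid\mathcal H)=\rho_a(z).$$

*The selection event.* No arc from outside $A_z$ into $A_z$ is open, so no such arc is marked. A marked path through $z$ therefore stays in $A_z$ until it reaches $z$, and afterwards uses only stages later than $t$. It contains no arc of $O$. Consequently $\mathcal H$ determines all marked paths from $(a,0)$ to $(1,T)$ that pass through $z$.

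If there are none, then $Z_a=z$ is impossible. Otherwise, let $\gamma$ be the first of them. The choices along $\gamma$, up to and including $z$, are also determined by $\mathcal H$. If $z$ is not the first vertex of $\gamma$ whose choice differs from $a$, then $Z_a=z$ is again impossible. In the remaining case,
$$\{Z_a=z\}=\{\text{no path from }(a,0)\text{ to }(1,T)\text{ that precedes }\gamma\text{ is fully marked}\}.$$
This is a decreasing event in $\xi_O$.

*Combining the two.* Put $\pi=\mathbb P(Z_a=z\mid\mathcal H)$. If $\pi\ge1/(32mT)$, then Lemma B.3 and the value of $r$ in (1) give
$$\mathbb P(Q_a^t\mid\mathcal H,\ Z_a=z)\ge\rho_a(z)-\frac1{16}.$$
Hence
$$\mathbb P(Z_a=z,\ Q_a^t\mid\mathcal H)\ge\pi\Big(\rho_a(z)-\frac1{16}\Big)-\frac1{32mT}.$$
This last inequality also holds when $\pi<1/(32mT)$, because its right side is then negative. Taking expectations proves the lemma. ∎

## F. Proofs of Propositions

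### F.1 Proof of Proposition 4.5

Let $X$ be the number of retired tokens. For each $a$, the $mT$ events $\{Z_a=z\}$ partition the event that $\gamma_a$ exists. Write $t(z)$ for the layer of $z$. Lemmas C.2, C.1 and B.1 give
$$
\mathbb E[X]\ \ge\ \sum_z\sum_{a\in S}\mathbb P\big(Z_a=z,\ Q_a^{t(z)}\big)
\ \ge\ \frac7{16}\sum_{a\in S}\mathbb P(\gamma_a\text{ exists})-\frac{|S|}{16}
\ \ge\ \frac{|S|}8 .
$$
Each retired token is either assigned to the root or assigned to another client as part of a group of at least two. Hence $|S'|\le(|S|-X)+X/2$, and the claim follows. ∎

### F.2 Proof of Proposition 4.6

We split a chain between two clients, following Arjevani & Shamir (2015) and Scaman et al. (2017). In both cases the global loss has the form
$$F(x)=\frac\mu2\|x\|^2+\sum_{s\ge1}\varphi_s(x_{s-1},x_s),$$
with the convention $x_0=1$, and with $\mu=0$ under (NC). For $s\ge2$, the gradient of $\varphi_s$ vanishes whenever $x_{s-1}=x_s=0$.

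**The chain for (SC).** Take $\varphi_s=\frac{L-\mu}8(x_s-x_{s-1})^2$, as in Nesterov (2004). Then $F$ is $L$-smooth and $\mu$-strongly convex. Its optimality conditions give $x_s^\star=\lambda^s$, where $\lambda=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.

A vector supported on the first $s$ coordinates has squared error at least $\lambda^{2s}\|x^\star\|^2$. Since $\ln(1/\lambda)\le2/(\sqrt\kappa-1)$, an accurate point has a nonzero coordinate of index at least
$$J=\big\lceil(\sqrt\kappa-1)\ln(1/\varepsilon)/4\big\rceil .$$

**The chain for (NC).** We use the function of Carmon et al. (2020), with the constants of Arjevani et al. (2023, Lemma 2). For each $J$, it is a function $f=\sum_{s=1}^Jf_s(x_{s-1},x_s)$ on $\mathbb R^J$, with smooth terms, such that:

- for $s\ge2$, the term $f_s$ vanishes whenever $|x_{s-1}|\le1/2$;
- $f$ is $152$-smooth, $\|\nabla f\|_\infty\le23$, and $f(0)-\inf f\le12J$;
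- $\|\nabla f(x)\|>1$ whenever $x_J=0$.

Set $\alpha=152\varepsilon/L$, $J=\lfloor L\Delta/(1824\varepsilon^2)\rfloor$ and $F(x)=\frac{L\alpha^2}{152}f(x/\alpha)$. Then $F$ satisfies (NC), $\|\nabla F\|_\infty\le23\varepsilon$, and every accurate point has $x_J\ne0$.

In both cases, $J\ge2$ and $J=\Omega(I)$.

**Communication and computation.** Choose distinct clients $u$ and $v$. Give every client the term $\frac\mu2\|x\|^2$. Give $m\varphi_s$ to $u$ for odd $s$ and to $v$ for even $s$, and use exact gradients.

Let $k_s$ be the first round in which some client obtains a vector with a nonzero coordinate of index at least $s$, and let $k_0=0$. Then $K\ge k_J$. We may assume that $k_J$ is almost surely finite.

Coordinate $s$ first appears through a computation by the owner of $\varphi_s$. For $s\ge2$, this computation needs a point with $x_{s-1}\ne0$. Until then, the owner of $\varphi_{s-1}$ is the only client that can create coordinate $s-1$ by itself. That coordinate must therefore travel between the two owners, using rounds after $k_{s-1}$.

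The indicators after the stopping time $k_{s-1}$ are independent of the past. Hence
$$\mathbb E[k_s-k_{s-1}]\ge\mathbb E[\tau_{uv}]\quad(s\text{ even}),\qquad\mathbb E[k_s-k_{s-1}]\ge1/p_u\quad(s\text{ odd}).$$
Choosing $(u,v)$ to attain $\tau$ gives $\mathbb E[K]\ge\lfloor J/2\rfloor\tau$. Choosing $p_u=p_{\min}$ gives $\mathbb E[K]\ge J/(2p_{\min})$.

**Noise.** Under (NC) with $\sigma>0$, let $F_i=c_iF$, where $c_i=m/(p_i\sum_jp_j^{-1})$. These losses average to $F$. Put $\beta_i=\min\{1,(23c_i\varepsilon/\sigma)^2\}$.

As in Arjevani et al. (2023), the oracle returns $\nabla F_i(x)$ with one change. The coordinate following the last nonzero coordinate of $x$ is multiplied by $B/\beta_i$, where $B$ is a fresh Bernoulli variable with parameter $\beta_i$. This oracle is unbiased, and its variance is at most $(23c_i\varepsilon)^2(1-\beta_i)/\beta_i\le\sigma^2$.

In each round, the largest nonzero index in the network grows by at most one. It grows with conditional probability at most
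$$\sum_ip_i\beta_i\le\frac{529\varepsilon^2}{\sigma^2}\sum_ip_ic_i^2=\frac{529}\nu .$$
Thus $\mathbb E[K]\ge J\nu/529$.

Taking the instance with the largest of the three lower bounds completes the proof. ∎

## G. Proof of Theorem 4.7 and Its Corollary

### G.1 Proof of Theorem 4.7

**Length and resources.** An execution has at most $P(rbT+R)$ rounds. Since $bT\le8\tau$ and $T\le2m$, this is $O(\tau\log^2m)$.

A header holds at most one record per vertex. A record needs one bit per incoming arc and $O(\log m)$ further bits, for a total of $O(T(|\mathcal E|+m\log m))$. Records depend only on deliveries and seeds. By Appendix A.2, a choice costs $O(NT|\mathcal E|)=\mathrm{poly}(m)$ operations. The scan is also polynomial.

**Correctness.** The scan assigns every token to exactly one client, and that client has stored it. A phase completed by all clients therefore preserves the total.

Suppose the root receives all records of some phase. Then every client took part in that phase, so every client completed all earlier phases. The accumulator and the tokens of this phase thus add up to the sum of the inputs. If $S'$ is empty, all these tokens are assigned to the root, and its output is exact.

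**Success probability.** Consider an idealized execution in which all clients receive all records at the end of each phase. By Proposition 4.5, the expected number of tokens after $P$ phases is at most $m(15/16)^P\le1/8$. Hence no token remains with probability at least $7/8$.

By (4) and a union bound over phases and pairs of clients, all record floods are complete with probability at least $7/8$. On this event, the real and idealized executions coincide. The root therefore produces an output with probability at least $3/4$. ∎

### G.2 Proof of Corollary 4.8

The root runs a centralized method from $0$. It obtains each gradient through repeated attempts. Let $B_i=\max\{1,\lceil2p_i\nu\rceil\}$, so that batch sizes follow computation speeds, as in Tyurin & Richtárik (2023). One attempt has three parts.

1. The root floods its query point for $\lceil2\tau\rceil\lceil\log_2(8m)\rceil$ rounds.
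2. For $\lceil4\nu+8\ln(8m)/p_{\min}\rceil$ rounds, client $i$ computes gradients at this point. It averages the first $B_i$ of them.
3. The clients run `Flood-Sum` on these averages. A client that missed the query, or did not complete its batch, stays silent. In that case the root produces no output.

By (4), the first part fails with probability at most $1/8$. In the second part, the expected number of computations of client $i$ is at least $\max\{2B_i,8\ln(8m)\}$. A binomial variable falls below half of its mean $M$ with probability at most $e^{-M/8}$. So the second part also fails with probability at most $1/8$.

By Theorem 4.7, an attempt succeeds with probability at least $1/2$. Success is independent of earlier attempts and of the gradient noise, and the root recognizes it. Each gradient thus costs
$$O\big(\tau\log^2m+(\log m)/p_{\min}+\nu\big)$$
expected rounds. It remains to show that $O(I)$ gradients suffice in expectation.

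Under (SC), the root obtains $\nabla F$ exactly. Accelerated gradient descent satisfies (Nesterov, 2004, Section 2.2)
$$F(x^{(s)})-F(x^\star)\le\frac{L+\mu}2\,e^{-s/\sqrt\kappa}\,\|x^\star\|^2 .$$
By strong convexity, $\lceil\sqrt\kappa\ln((\kappa+1)/\varepsilon)\rceil=O(I)$ gradients give an accurate point.

Under (NC), the root obtains an unbiased estimate $g$ of $\nabla F(x)$, with variance at most $\frac{\sigma^2}{m^2}\sum_iB_i^{-1}\le\varepsilon^2/2$. The step $x^+=x-g/L$ satisfies
$$\mathbb E[F(x^+)\mid x]\le F(x)-\frac{\|\nabla F(x)\|^2}{2L}+\frac{\varepsilon^2}{4L}.$$
Until an accurate point is reached, each step lowers $F$ by at least $\varepsilon^2/(4L)$ in conditional expectation. Summing up to that stopping time bounds the expected number of steps by $4L\Delta/\varepsilon^2=4I$. ∎
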